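# The Limits of Gradientless Descent: Optimal Zeroth-Order Optimization from Tangent Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradientless Descent (GLD) minimizes any monotone transform of a convex function with latent dimension $k$ and condition number $Q$ in $\widetilde O(kQ\log(1/\epsilon))$ evaluations. Its descent analysis rests on convexity and on one geometric fact: the sublevel set through $x$ contains a ball of radius $\|x-x^*\|/Q$ that is tangent at $x$. We determine the best rate that these two hypotheses allow. In high dimension and at high accuracy it is
$$\Theta\big(k\,Q^{2/3}\log(1/\epsilon)\big),$$
with no hidden logarithms. The lower bound holds for every randomized algorithm that sees exact function values. The upper bound uses only comparisons and does not depend on the ambient dimension. The geometry behind GLD therefore permits a polynomial speed-up, but not the $\sqrt Q$ rate of accelerated gradient descent.

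## 1 Introduction

We study how many evaluations are needed to minimize $f:\mathbb R^n\to\mathbb R$ when only the sublevel sets of $f$ are known to be smooth. Assumptions of this kind suit direct search methods, which only compare function values and so cannot distinguish $f$ from an increasing transform of $f$.

Golovin, Karro, Kochanski, Lee, Song and Zhang [GKK+19] gave such a geometric analysis for their GLD algorithms. For a smooth, strongly convex function with condition number $Q$, they show that the sublevel set through $x$ contains a tangent ball of radius $\|x-x^*\|/Q$ (their Lemma 15). The proof of their descent estimate (their Theorem 7) uses only this ball and convexity. It leads to a rate of $\widetilde O(kQ\log(n)\log(1/\epsilon))$ when $f$ depends on an unknown $k$-dimensional subspace. They also show that a single rotationally symmetric step cannot do much better, and they offer this as evidence that linear dependence on $Q$ is inherent.

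Faster methods are known when the function itself is smooth. With function values, $\widetilde O(n\sqrt Q)$ evaluations suffice [NS17]. Comparisons achieve the same rate, by [LGK24] with exact line searches, or by restarting the method of Richtárik and Mahran [RM26]. These analyses rely on a Lipschitz gradient, which tangent balls do not provide. Scheinberg and Xiong [SX26] work directly with tangent balls, under the name *regularity radius*. They assume convex sublevel sets but no convex objective, and their rates are polynomial in $1/\epsilon$.

Lower bounds for exact function values are recent. Near-quadratic bounds in the dimension for Lipschitz convex functions appear in [Ker26, ZZQL26], and bounds for deterministic algorithms on smooth functions in [WZZ+26]. For randomized algorithms in dimension $k$, Dorn et al. [DDL+26] prove $\Omega(k\min\{k,\sqrt Q\})$ for quadratics. With a separate construction they prove $\Omega(k\log(1/\epsilon))$ for a fixed condition number. Under the hypotheses of the GLD analysis, the exponent of $Q$ was thus known only to lie between $1/2$ and $1$.

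### 1.1 Our contributions

We call a convex function *$Q$-round* if it has the tangent balls above. We show that the right exponent for this class is $2/3$.

**Theorem 1** (Informal restatement of Theorems 10 and 11). *Let $Q\ge30$, $\epsilon\le Q^{-4}$ and $k\ge C\big(Q^{8/3}\log Q+Q^{2/3}\log(1/\epsilon)\big)$. Minimizing a monotone transform of a $Q$-round function with latent dimension $k$ to relative accuracy $\epsilon$ has randomized complexity $\Theta(kQ^{2/3}\log(1/\epsilon))$. This holds in every ambient dimension $n\ge k$, both for exact values and for comparisons.*

So the GLD rate can be improved by a factor $Q^{1/3}$, and its $\log n$ factor removed, with no further assumption on the objective. No algorithm improves on this by more than a constant without using more structure.

| Source | Class | Oracle | Bound |
|---|---|---|---|
| Analysis of [GKK+19] | $Q$-round | comparisons | $\widetilde O(kQ)$ |
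| [LGK24, RM26] | smooth, strongly convex | comparisons | $\widetilde O(n\sqrt Q)$ |
| [DDL+26] | quadratic, hence $Q$-round | values | $\Omega(k\sqrt Q)$ |
| Theorem 10 | $Q$-round | values | $\Omega(kQ^{2/3}\log(1/\epsilon))$ |
| Theorem 11 | $Q$-round | comparisons | $O(kQ^{2/3}\log(1/\epsilon))$ |

*Table 1: Bounds in the regime of Theorem 1. Tildes hide logarithms of $n$, $Q$ and $1/\epsilon$.*

The closest precedent for the exponent is due to Carmon et al. [CJJ+20]. They show that $\widetilde\Theta((R/r)^{2/3})$ calls are necessary and sufficient for an oracle that minimizes over balls of radius $r$. That result suggested ours, although it counts calls to a much stronger oracle.

Our lower bound builds on the chains of [NY83] and the random rotations of [WS16]. It uses a penalty in the spirit of the wall function of [BJL+19] and, like [WZZ+26], charges a block of queries to each link of the chain. The new ingredient is a union-of-balls construction that is round at every scale and makes every link cost $\Omega(k)$ values, even for randomized algorithms.

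Our algorithm couples two sequences by a line search, as in [NGGD21]. It accumulates unit normals, as in the variant of Nemirovski's method in [RM26], and estimates them from signs, as in [SKM21]. The new ingredient is a step-size test that certifies either progress or proximity to $x^*$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(c,r)$ for the closed ball with center $c$ and radius $r$. The sublevel set of $g$ through $x$ is $K_x=\{y:g(y)\le g(x)\}$.

**Definition 2.** Let $Q\ge1$. A convex function $g:\mathbb R^k\to\mathbb R$ with unique minimizer $x^*$ is *$Q$-round* if for each $x\ne x^*$ there is a unit vector $\nu(x)$ such that
$$\mathcal B\big(x-\rho(x)\nu(x),\ \rho(x)\big)\subseteq K_x,\qquad\text{where }\rho(x)=\|x-x^*\|/Q .$$

We always normalize $g(x^*)=0$. An $\alpha$-strongly convex, $\beta$-smooth function is $(\beta/\alpha)$-round [GKK+19, Lemma 15]. For another example, take a polytope $P\ni0$ with $P+\mathcal B(0,1/Q)\subseteq\mathcal B(0,1)$. The gauge of $P+\mathcal B(0,1/Q)$ is $Q$-round. If its level sets contain segments, no monotone transform of it is strongly convex.

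**Definition 3.** An *instance* with parameters $(n,k,Q,R)$ is a function $f(x)=\phi(g(\mathbf A^\top x))$ on $\mathbb R^n$. Here $\phi$ is strictly increasing, $\mathbf A\in\mathbb R^{n\times k}$ has orthonormal columns, and $g$ is $Q$-round with $\|x^*\|\le R$. A point $x$ is an *$\epsilon$-solution* if
$$g(\mathbf A^\top x)\le\epsilon G,\qquad\text{where }G=\max_{\mathcal B(x^*,R)}g .$$

Suppose that $\mu\|x-x^*\|^2\le g(x)\le\Lambda\mu\|x-x^*\|^2$ for all $x$. Then an $\epsilon$-solution satisfies $\|\mathbf A^\top x-x^*\|\le\sqrt{\Lambda\epsilon}\,R$. Distance guarantees like those of [GKK+19] therefore follow, with $\Lambda$ entering only through a logarithm.

An algorithm knows the parameters but not $\phi$, $g$ or $\mathbf A$. Its queries and its output are arbitrary measurable functions of a random seed and the earlier answers. An *evaluation* returns $f(x)$ exactly. A *comparison* reports whether $f(x)\le f(y)$.

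**Lemma 4.** *Let $g$ be $Q$-round, let $y\ne x^*$, and write $\nu=\nu(y)$, $\rho=\rho(y)$. For every $e\in\mathbb R^k$:*

1. *if $\|e\|^2\le-2\rho\langle\nu,e\rangle$, then $y+e\in K_y$;*
2. *if $y+e\in K_y$, then $\langle\nu,e\rangle\le0$.*

## 3 Analysis of Descent Steps

In this section we work in $\mathbb R^k$ and put $\omega=Q^{1/3}$. At a point $y\ne x^*$ we write $d=\|y-x^*\|$, $\rho=d/Q$ and $\nu=\nu(y)$. The *margin* at $y$ is $m=\langle\nu,y-x^*\rangle$. It is nonnegative by Lemma 4.

The intuition for the exponent is as follows. Take $d=1$ and spend $k$ comparisons to learn $\nu$. A step into the tangent ball shrinks the optimality gap by a fraction of about $1/(Qm)$, which is good when $m$ is small. A step of length $m$ along $-\nu$ shrinks the squared distance to $x^*$ by $m^2$, which is good when $m$ is large. We give each kind of step its own iterate. The two rates meet at $m=Q^{-1/3}$, where both equal $Q^{-2/3}$. All proofs are in the appendix.

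### 3.1 Step Size

**Definition 5.** A *clean estimate* at $y$ is a random vector $\xi\nu+\zeta$ in which $\xi$ and $\zeta$ are independent, $\xi\in[0.7,0.9]$, $\zeta\perp\nu$, $\|\zeta\|\le2\omega$, and $\zeta$ has the same law as $-\zeta$.

From two independent clean estimates $w_1,w_2$ we form $p=2w_1+w_2$ and $p'=2w_1-w_2$. The definition gives
$$\|p\|,\|p'\|\le9\omega,\qquad\langle\nu,p\rangle,\langle\nu,p'\rangle\ge\tfrac12,\qquad\mathbb E\,p=\bar c\,\nu\ \text{ with }\bar c\in[2,3].\tag{1}$$

The right step size depends on the unknown distance $d$. For a guess $D>0$, let $\sigma_D=D/(400\omega^5)$. We say that *the test at scale $D$ passes* if both $y-4\sigma_Dp$ and $y-4\sigma_Dp'$ lie in $K_y$.

**Lemma 6.** *Let $\tau=1/(500\omega^4)$.*

1. *If $D\le d$, the test at scale $D$ always passes.*
2. *Suppose that $d\le2D$, $m\le D/\omega$, and the test at scale $D$ passes with probability at least $3/4$. Then $g(y-\sigma_Dp)\le g(y)/(1+\tau)$ with probability at least $1/2$.*

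Part 2 needs no lower bound on $d$. A guess that is much too large is therefore either detected or harmless.

### 3.2 Gaussian Sampling and Low Rank Structure

Comparisons produce nearly clean estimates. Draw independent standard Gaussian vectors $u_1,\dots,u_B$ and set
$$w=\frac1B\sum_{l=1}^Bs_lu_l,\qquad s_l=\begin{cases}+1&\text{if }g(y+hu_l)>g(y),\\-1&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 7.** *Let $\delta\in(0,1)$, $B\ge k/\omega^2+250\ln(6/\delta)$ and $0<h\le\rho\delta^2/(8kB^2)$. Then $w$ can be coupled with a clean estimate so that the two are equal with probability at least $1-\delta$.*

As observed in [GKK+19], Gaussian sampling adapts to latent structure, because $\mathbf A^\top$ maps a standard Gaussian in $\mathbb R^n$ to a standard Gaussian in $\mathbb R^k$. If we compute (2) for $f$ in $\mathbb R^n$, its image under $\mathbf A^\top$ is exactly (2) for $g$.

### 3.3 Lower Bounds

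Fix integers $N\ge1$ and $2\le M\le k$, and orthonormal vectors $v_1,\dots,v_M\in\mathbb R^k$. For $c\in\mathbb R^M$ write $Vc=\sum_ic_iv_i$. Let
$$a_i=(1+1/N)^{-i},\qquad x^*=Va,\qquad\eta=\frac1{40N^2}.$$
For $t\ge0$, define a box of centers and a radius by
$$P_t=\big\{c\in\mathbb R^M:\ 0\le a_i-c_i\le\min(a_i,\,t/a_i)\text{ for all }i\big\},\qquad r(c,t)=\frac{\sqrt t}{10N}+\eta\sum_{i=1}^M(a_i-c_i).$$
The sublevel sets of the hard function are the unions of the resulting balls:
$$g(x)=\min\big\{t\ge0:\ \|x-Vc\|\le r(c,t)\text{ for some }c\in P_t\big\}.\tag{3}$$

**Lemma 8.** *The function $g$ is convex and $30N^{3/2}$-round, and*
$$\frac{\|x-x^*\|^2}{9N}\le g(x)\le100N^2\|x-x^*\|^2 .$$

For $1\le j<M$, define $g_j$ by (3) with the extra constraint $c_i=0$ for all $i>j$. Then $g_j(x)$ is a fixed function of $\|x\|$ and $\langle v_1,x\rangle,\dots,\langle v_j,x\rangle$. Since $c\in P_t$ and $c_{j+1}=0$ force $t\ge a_{j+1}^2$, we have $g_j\ge a_{j+1}^2$ everywhere.

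The second term of $r$ makes a ball shrink when its center moves along any $v_i$. Such a move does not help to cover a point that is nearly orthogonal to $v_i$, so the later directions stay hidden.

**Lemma 9.** *Let $1\le j<M$, and let $s$ be the distance from $x$ to $\operatorname{span}(v_1,\dots,v_j)$. If*
$$|\langle v_j,x\rangle|\le s\qquad\text{and}\qquad|\langle v_i,x\rangle|\le\eta s\quad\text{for all }i>j,\tag{4}$$
*then $g(x)=g_j(x)$.*

To violate the first inequality, an algorithm must find a direction that has constant correlation with $v_j$. This takes $\Omega(k)$ evaluations, and $\Theta(N)$ such links must be passed to halve the gap.

**Theorem 10.** *There are absolute constants $c_0,C>0$ with the following property. Let $Q\ge30$, $0<\epsilon\le Q^{-4}$, $R>0$ and*
$$n\ge k\ge C\big(Q^{8/3}\ln Q+Q^{2/3}\ln(1/\epsilon)\big).$$
*For every randomized algorithm that makes at most $c_0\,kQ^{2/3}\ln(1/\epsilon)$ evaluations, there is an instance with parameters $(n,k,Q,R)$ on which, with probability at least $0.9$, the output $\hat x$ is not an $\epsilon$-solution and $\|\mathbf A^\top\hat x-x^*\|>\sqrt\epsilon R$.*

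*This remains true if $\phi$ is the identity, $\mathbf A$ is known, and $\mu\|x-x^*\|^2\le g(x)\le Q^2\mu\|x-x^*\|^2$ for a known $\mu>0$.*

## 4 Gradientless Descent with an Anchor

Our algorithm keeps the best point $x_t$, a scale $D_t$, and an *anchor* $z_t$ whose function value is allowed to increase. The best point is updated by a sweep over step sizes, as in GLD. For $\epsilon\in(0,1/2]$ the parameters are
$$T=\lceil45000\,\omega^4\ln(2/\epsilon)\rceil,\qquad\delta=\frac1{20T},\qquad B=\Big\lceil\frac k{\omega^2}+250\ln\frac6\delta\Big\rceil,$$
$$h=\frac{\epsilon R\,\delta^2}{8kQB^2},\qquad R_t=(t+1)e^{t/\omega^4}R,\qquad J=\Big\lceil\frac{24\omega^4R_T^2}{(\epsilon R)^2}\Big\rceil .$$

**Algorithm 1 (GLD-Anchor).** Set $x_0=z_0=0$ and $D_0=R$. For $t=0,\dots,T-1$:

1. **Segment search.** Let $e=(z_t-x_t)/J$. By bisection, find the least $i\in\{0,\dots,J\}$ such that $i=J$ or $f(x_t+(i+1)e)>f(x_t+ie)$. Set $y_t=x_t+ie$.
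2. **Sampling.** Compute two independent estimates $w_1,w_2$ at $y_t$ by (2), with $f$ in place of $g$. Set $p=2w_1+w_2$ and $p'=2w_1-w_2$.
3. **Sweep.** Let $x_{t+1}$ be the best of $y_t$ and the points $y_t-\sigma_Dp$, over $D\in\{D_t,2D_t,4D_t,\dots\}$ with $D\le R_t$.
4. **Anchor update.** If the test at scale $D_t$ passes at $y_t$, set $z_{t+1}=z_t-\frac{D_t}{100Q}\,p$ and $D_{t+1}=D_t$. Otherwise *reset*: set $z_{t+1}=y_t$ and $D_{t+1}=D_t/2$.
5. If $D_{t+1}\le\epsilon R/2$ or $t=T-1$, return $x_{t+1}$.

Bisection is valid in step 1 because the successive differences of $g$ along a line are nondecreasing.

**Theorem 11.** *Let $Q\ge1$, $\epsilon\in(0,1/2]$ and $n\ge k\ge1$. On every instance with parameters $(n,k,Q,R)$, Algorithm 1 returns an $\epsilon$-solution with probability at least $0.8$. It always makes*
$$O\Big(\big(kQ^{2/3}+Q^{4/3}\log(Q/\epsilon)\big)\log(1/\epsilon)\Big)$$
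*comparisons. This is $O(kQ^{2/3}\log(1/\epsilon))$ whenever $k\ge Q^{2/3}\log(Q/\epsilon)$.*

The proof needs only an upper bound on the latent dimension. If none is known, run the algorithm with doubling guesses, starting from $\lceil Q^{2/3}\log(Q/\epsilon)\rceil$, and keep the best output so far. The costs form a geometric series, so that point meets the same guarantee after the same order of comparisons.

## 5 Conclusion

In high dimension, convexity and tangent balls give a complexity of $\Theta(kQ^{2/3}\log(1/\epsilon))$, and exact values are no more useful than comparisons. Smooth sublevel sets therefore allow some acceleration, but less than a smooth objective does.

The lower bound needs some restriction on the dimension, since $\widetilde O(k^2)$ values suffice for any convex function on $\mathbb R^k$ [Pro96]. We do not know whether it extends to $k$ between $Q^{2/3}$ and $Q^{8/3}$. Algorithm 1 is meant to establish the rate. Its constants are large, it makes exact comparisons at a very small radius, and we have not tested it experimentally.

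## A Proofs of Sections 2 and 3

We use two standard inequalities.

- If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr[F-\mathbb EF\ge s]\le e^{-s^2/(2L^2)}$ for $s>0$ [BLM13, Theorem 5.6].
- If $v$ is uniform on the unit sphere of $\mathbb R^\ell$ and $e$ is a unit vector, then $\Pr[|\langle v,e\rangle|>\eta]\le2e^{-\ell\eta^2/2}$ [Bal97, Lemma 2.2].

**Proof of Lemma 4.** The hypothesis of part 1 says that $\|e+\rho\nu\|\le\rho$, so $y+e$ lies in the tangent ball.

For part 2, let $s$ be a subgradient of $g$ at $y$. It is nonzero because $y\ne x^*$. The halfspace $\{y+e:\langle s,e\rangle\le0\}$ contains $K_y$, and hence the tangent ball. That ball touches the boundary of the halfspace at $y$, so $s$ is a positive multiple of $\nu$. ∎

**Proof of Lemma 6.** Write $\sigma=\sigma_D$.

*Part 1.* Let $e$ be $-4\sigma p$ or $-4\sigma p'$. By (1), $\|e\|^2\le1296\,\sigma^2\omega^2$ and $-2\rho\langle\nu,e\rangle\ge4\sigma\rho$. Since $D\le d$, we have $\sigma\le\rho/(400\omega^2)$. So Lemma 4(1) applies.

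*Part 2.* Write $w_i=\xi_i\nu+\zeta_i$ and put
$$\tilde p=p-2\xi_2\nu=(2\xi_1-\xi_2)\nu+2\zeta_1+\zeta_2 .$$
Changing the sign of $\zeta_2$ turns $\tilde p$ into $p'$, so the two have the same law. By a union bound, with probability at least $1/2$ both $y-4\sigma p$ and $y-4\sigma\tilde p$ lie in $K_y$. Assume this event. Then $K_y$ contains the triangle spanned by these two points and $y$. Because $2\xi_2\ge1$, it follows that
$$y-sp+b\nu\in K_y\qquad\text{whenever }0\le b\le s\le4\sigma.\tag{5}$$

Decompose $y-x^*=m\nu+u$, where $u\perp\nu$ and $\|u\|\le d$. Let $b_0=4\tau^2Qd$, and consider the points
$$y'=y-2(1+\tau)\sigma p+(2\tau m+b_0)\nu,\qquad y''=y+2\tau u-b_0\nu .$$
The assumptions on $m$ and $d$ give
$$0\le2\tau m+b_0\le\Big(\frac2{500}+\frac8{500^2}\Big)\frac D{\omega^5}\le2\sigma,$$
so $y'\in K_y$ by (5). Next, $\rho b_0=4\tau^2d^2$ and $b_0/\rho=4\tau^2Q^2\le1$. Hence
$$\|y''-y\|^2\le4\tau^2d^2+b_0^2\le2\rho b_0,$$
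so $y''\in K_y$ by Lemma 4(1).

The midpoint of $y'$ and $y''$ is $x^*+(1+\tau)(y-\sigma p-x^*)$, and it lies in $K_y$. Convexity and $g(x^*)=0$ now give $g(y-\sigma p)\le g(y)/(1+\tau)$. ∎

**Proof of Lemma 7.** By Lemma 4, $s_l$ equals the sign of $\langle\nu,u_l\rangle$ unless $|\langle\nu,u_l\rangle|\le h\|u_l\|^2/(2\rho)$. Put $\lambda=\delta/(4B)$, so that $hk/(2\rho)\le\lambda^2$. By Markov's inequality, the exception has probability at most
$$\Pr\big[|\langle\nu,u_l\rangle|\le\lambda\big]+\Pr\big[h\|u_l\|^2/(2\rho)\ge\lambda\big]\le2\lambda .$$
So, except with probability $\delta/2$, the vector $w$ equals
$$\frac1B\sum_l\operatorname{sign}(\langle\nu,u_l\rangle)\,u_l=\xi\nu+\zeta .$$
Here $\xi=\frac1B\sum_l|\langle\nu,u_l\rangle|$, and $\zeta\sim\mathcal N\big(0,(I-\nu\nu^\top)/B\big)$ is independent of $\xi$.

Both $\xi$ and $\|\zeta\|$ are $B^{-1/2}$-Lipschitz functions of standard Gaussian vectors. Their means satisfy $\mathbb E\xi=\sqrt{2/\pi}\in(0.79,0.8)$ and $\mathbb E\|\zeta\|\le\sqrt{k/B}\le\omega$. Since $\omega\ge1$,
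$$\Pr\big[\xi\notin[0.7,0.9]\big]+\Pr\big[\|\zeta\|>2\omega\big]\le2e^{-B/250}+e^{-B/2}\le\delta/2 .$$
Condition on $\xi\in[0.7,0.9]$ and $\|\zeta\|\le2\omega$. This changes the law by at most $\delta/2$ in total variation. It preserves independence and the symmetry of $\zeta$, so the result is a clean estimate. ∎

**Proof of Lemma 8.** Consider the triples $(x,c,t)$ with $t\ge0$, $c\in P_t$ and $\|x-Vc\|\le r(c,t)$. They form a closed convex set, because $c\in P_t$ is a system of linear inequalities in $(c,t)$ and $r$ is concave. Increasing $t$ preserves membership, and $c$ ranges over a compact box. The projection to $(x,t)$ is therefore a closed convex epigraph. So $g$ is convex and the minimum in (3) is attained. Taking $c=a$ shows that $g(x)\le100N^2\|x-x^*\|^2$.

The numbers $\min(a_i,t/a_i)$ are at most $\sqrt t$. Split them according to whether $a_i\le\sqrt t$. Listed in decreasing order, each group is a geometric progression with ratio $(1+1/N)^{-1}$, so their total is at most $2(N+1)\sqrt t$. Thus every $c\in P_t$ satisfies
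$$\sum_i(a_i-c_i)\le4N\sqrt t,\qquad\|a-c\|\le2\sqrt{Nt},\qquad\frac{\sqrt t}{10N}\le r(c,t)\le\frac{\sqrt t}{5N}.\tag{6}$$

Let $t=g(x)$, with witness $c$ in (3). By (6),
$$\|x-x^*\|\le r(c,t)+\|a-c\|\le3\sqrt{Nt}.$$
This proves the lower bound on $g$, and shows that $x^*$ is the unique minimizer.

Now let $x\ne x^*$. The ball $\mathcal B(Vc,r(c,t))$ contains $x$ and lies in $K_x$. The function $g$ increases strictly along the ray from $x^*$ through $x$, so $x$ is on the boundary of this ball. Its radius is at least $\sqrt t/(10N)\ge\|x-x^*\|/(30N^{3/2})$. Shrinking the ball towards $x$ gives the ball required by Definition 2. ∎

**Proof of Lemma 9.** Clearly $g\le g_j$. Let $t=g(x)$, with witness $c\in P_t$, and note that all $c_i\ge0$. Let $c'$ be $c$ with the coordinates $i>j$ set to zero, and put $w=x-Vc'$. Then $\|w\|\ge s$, so (4) gives
$$\|w\|\,\|x-Vc\|\ge\langle w,x-Vc\rangle=\|w\|^2-\sum_{i>j}c_i\langle v_i,x\rangle\ge\|w\|^2-\eta\|w\|\sum_{i>j}c_i .$$
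Whether or not $w=0$, it follows that
$$\|w\|\le r(c,t)+\eta\sum_{i>j}c_i=r(c',t).\tag{7}$$
If $t\ge a_{j+1}^2$, then $c'\in P_t$, and (7) shows that $g_j(x)\le t$, as required.

Suppose instead that $t<a_{j+1}^2$. Then $c'\in P_{a_{j+1}^2}$, so (7) and (6) give $\|w\|\le r(c',a_{j+1}^2)\le a_{j+1}/(5N)$. By (4),
$$c_j=\langle v_j,x\rangle-\langle v_j,w\rangle\le s+\|w\|\le\frac{2a_{j+1}}{5N}.$$
But $c\in P_t$ gives $c_j\ge a_j-t/a_j\ge a_j-a_{j+1}=a_{j+1}/N$. This is a contradiction. ∎

**Proof of Theorem 10.** Let $\phi$ be the identity and let $\mathbf A^\top$ select the first $k$ coordinates. We may then assume $n=k$. Set
$$N=\lfloor(Q/30)^{2/3}\rfloor\ge1,\qquad M=\lfloor\tfrac N4\ln(1/\epsilon)\rfloor\ge3,\qquad b=\lfloor k/8\rfloor .$$
For large $C$ we have $M\le k/2$. By rescaling, assume $R=\sqrt N$.

Let $v_1,\dots,v_M$ be a uniformly random orthonormal system, and define $g$ by (3). Then $\|x^*\|^2\le\sum_{i\ge1}(1+1/N)^{-2i}\le N$. By Lemma 8, $g$ is $Q$-round and satisfies the stated growth bounds with $\mu=1/(9N)$.

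Choose $c_0$ so that the algorithm makes fewer than $b(M-1)$ evaluations. Let it also query its output, and pad the run to exactly $M-1$ consecutive blocks of $b$ queries. Fix the random seed. In an *auxiliary run*, answer the queries of block $j$ with $g_j$. The queries and answers of blocks $1,\dots,j$ in this run depend only on $v_1,\dots,v_j$. We show that, with high probability, every query of every block $j$ satisfies (4).

*Later directions.* Let $i>j$. Given $v_1,\dots,v_j$, the vector $v_i$ is uniform on the unit sphere of their orthogonal complement, which has dimension at least $k/2$. So a given query of block $j$ violates $|\langle v_i,x\rangle|\le\eta s$ with probability at most $2e^{-k\eta^2/4}$. There are at most $bM^2$ pairs of a query and an index $i$. The probability of any such violation is at most $k^3e^{-k/(6400N^4)}$.

*The current direction.* Condition on $v_1,\dots,v_{j-1}$. Then $v_j$ is uniform on the unit sphere of their orthogonal complement $W$, which has dimension $\ell\ge k/2$. The answer to a query $x$ of block $j$ is now a function of $x$ and $\langle v_j,x\rangle$.

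Project the queries of the block onto $W$ and apply Gram–Schmidt, obtaining orthonormal vectors $e_1,\dots,e_b\in W$. When a projection lies in the span of the earlier vectors, choose the next vector by a fixed rule. Each $e_l$ is then determined by the coefficients $\langle v_j,e_1\rangle,\dots,\langle v_j,e_{l-1}\rangle$.

By induction on $l$, given the first $l$ coefficients, the remaining component of $v_j$ is uniform on a sphere in $W\cap\{e_1,\dots,e_l\}^\perp$. The $b$ coefficients therefore have the same joint law as $b$ fixed coordinates of $v_j$. So
$$Z=\sum_{l\le b}\langle v_j,e_l\rangle^2$$
has the $\mathrm{Beta}(b/2,(\ell-b)/2)$ distribution. Its mean is at most $1/4$ and its variance is at most $1/(2\ell)\le1/k$. By Chebyshev's inequality, $\Pr[Z>1/2]\le16/k$.

Suppose $Z\le1/2$. The projection onto $W$ of any query $x$ of the block lies in $\operatorname{span}(e_1,\dots,e_b)$ and has squared norm $s^2+\langle v_j,x\rangle^2$. Hence $\langle v_j,x\rangle^2\le\frac12\big(s^2+\langle v_j,x\rangle^2\big)$, which is the first inequality of (4).

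*Conclusion.* Condition (4) fails somewhere with probability at most
$$\frac{16M}k+k^3e^{-k/(6400N^4)}.$$
Since $M\le Q^{2/3}\ln(1/\epsilon)$ and $N^4\le Q^{8/3}$, this is at most $0.1$ for large $C$.

When (4) holds throughout, Lemma 9 shows that every auxiliary answer is the true value of $g$. By induction on the queries, the true run is then the auxiliary run. Its output satisfies
$$g(\hat x)\ge a_M^2\ge e^{-2M/N}\ge\sqrt\epsilon\ge Q^2\epsilon\ge900N^3\epsilon .$$
Lemma 8 gives $G\le100N^3$, so $g(\hat x)\ge9\epsilon G$. It also gives $\|\hat x-x^*\|^2\ge g(\hat x)/(100N^2)\ge9\epsilon R^2$.

For every seed, this happens with probability at least $0.9$ over $v_1,\dots,v_M$. By averaging, for some fixed $v_1,\dots,v_M$ it happens with probability at least $0.9$ over the seed. ∎

## B Proofs of Section 4

**Proof of Theorem 11.**

*Cost.* We have $\ln(R_T/R)=O(\log(Q/\epsilon))$, and $D_t>\epsilon R/2$ in every iteration that is executed. So steps 1 and 3 use $O(\log(Q/\epsilon))$ comparisons. Step 2 uses $2B=O(k/\omega^2+\log(Q/\epsilon))$, and step 4 uses two. Multiplying by $T=O(\omega^4\log(1/\epsilon))$ gives the stated bound.

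*Reduction to clean estimates.* The algorithm uses only comparisons and linear combinations of standard Gaussian vectors. Its image under $\mathbf A^\top$ is a run on $g$, so we may take $n=k$ and $f=g$.

The values $g(x_0)\ge g(y_0)\ge g(x_1)\ge\cdots$ never increase. Call iteration $t$ *active* if $g(y_t)>\epsilon G$. The active iterations form an initial segment of the run, and whether $t$ is active is determined by $(x_t,z_t)$. If any inactive iteration is executed, the output is an $\epsilon$-solution.

By convexity, $g\le\epsilon G$ on $\mathcal B(x^*,\epsilon R)$. So in an active iteration $d=\|y_t-x^*\|>\epsilon R$, and Lemma 7 applies. With probability at least $1-2T\delta=0.9$, the run coincides with an idealized run in which every active iteration uses two independent clean estimates. We analyze the idealized run. Let $S\le T$ be its number of active iterations.

*Invariants.* By Lemma 6(1), a reset in an active iteration implies $D_t>d>\epsilon R$. Hence $\epsilon R/2<D_t\le R$ for all $t\le S$, and the algorithm never stops early in an active iteration. It therefore suffices to show that $\Pr[S=T]\le0.1$.

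We claim that $x_t,z_t\in\mathcal B(x^*,R_t)$ for all $t\le S$. This holds for $t=0$. Suppose it holds for an active $t$. Then $y_t$ lies in the same ball. By (1), $\|x_{t+1}-y_t\|\le R_t/\omega^4$, and either $z_{t+1}=y_t$ or $\|z_{t+1}-z_t\|\le R$. Both $R_t(1+\omega^{-4})$ and $R_t+R$ are at most $R_{t+1}$, which proves the claim.

*Segment search.* Fix an active iteration, condition on the past, and write $y,z,D$ for $y_t,z_t,D_t$. If step 1 ends with $i<J$, then $y+e\notin K_y$. Lemma 4(1) gives $\langle\nu,e\rangle>-\|e\|^2/(2\rho)$. Since $z-y=(J-i)e$, $\|e\|\le2R_T/J$ and $\rho\ge\epsilon R/Q$, we obtain
$$\langle\nu,z-y\rangle\ge-\frac{2QR_T^2}{J\epsilon R}\ge-\frac{\epsilon R}{12\omega}\ge-\frac D{6\omega}.\tag{8}$$
If $i=J$, then $y=z$ and (8) is trivial.

*The potential.* Let $\kappa=1/(50\omega^4)$ and define
$$\Psi(z,D)=\frac{\|z-x^*\|^2}{D^2}+5\log_2D,\qquad\Phi_t=80\ln\max\{g(x_t),\epsilon G/2\}+\Psi(z_t,D_t).$$
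We show that an active iteration decreases $\Phi$ by at least $\kappa$ in conditional expectation.

Let $\gamma=D/(100\omega^3)$, and let $z'=z-\gamma p$ whether or not a reset occurs. Since $\langle\nu,z-x^*\rangle=m+\langle\nu,z-y\rangle$, (1) and (8) give
$$\mathbb E\|z'-x^*\|^2-\|z-x^*\|^2\le-2\gamma\Big(2m-\frac D{2\omega}\Big)+81\gamma^2\omega^2\le\gamma\Big(\frac{2D}\omega-4m\Big).$$
Without a reset, the new value of $\Psi$ is $\Psi(z',D)$. With a reset we have $d<D$, so the new value is
$$\frac{4d^2}{D^2}+5\log_2D-5\le5\log_2D-1\le\Psi(z',D)-1 .$$
Writing $\pi$ for the probability of a reset, we conclude that
$$\mathbb E\,\Psi(z_{t+1},D_{t+1})-\Psi(z,D)\le\kappa\Big(1-\frac{2\omega m}D\Big)-\pi .\tag{9}$$

The first term of $\Phi$ never increases. If $m\ge D/\omega$ or $\pi>1/4$, the right side of (9) is at most $-\kappa$, as required.

In the remaining case, $m<D/\omega$ and $\pi\le1/4$, and the right side of (9) is at most $\kappa$. Choose a scale $D'$ as follows.

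- If $d\le2D$, let $D'=D$. The test at this scale passes with probability at least $3/4$.
- Otherwise let $D'=2^iD$ with $i\ge1$ and $D'\le d\le2D'$. The test at this scale always passes, by Lemma 6(1).

In both cases $D'\le R_t$, so the sweep includes $D'$. Also $d\le2D'$ and $m\le D'/\omega$. By Lemma 6(2), $g(x_{t+1})\le g(x_t)/(1+\tau)$ with probability at least $1/2$. Because $g(x_t)/(1+\tau)>\epsilon G/2$, the first term of $\Phi$ falls in expectation by at least
$$40\ln(1+\tau)\ge20\tau=2\kappa .$$
So $\Phi$ falls by at least $\kappa$ in this case too.

*Conclusion.* Summing over the active iterations gives $\kappa\,\mathbb ES\le\Phi_0-\mathbb E\Phi_S$. Since $g(x_0)\le G$, $\|z_0-x^*\|\le R$ and $D_S>\epsilon R/2$, we have
$$\Phi_0-\Phi_S\le80\ln(2/\epsilon)+1+5\log_2(2/\epsilon)\le90\ln(2/\epsilon).$$
Thus $\mathbb ES\le4500\,\omega^4\ln(2/\epsilon)\le T/10$, and Markov's inequality gives $\Pr[S=T]\le0.1$. Adding the coupling error of $0.1$ completes the proof. ∎
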